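# The Limits of Relative Improvement: No Efficient, Symmetric, Individually Monotone Rule Is Uniformly Learnable for Four Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Han, Banerjee and Sun (2026) support maximin relative improvement with two guarantees: the Kalai–Smorodinsky axioms and an $n^{-1/2}$ convergence rate. Beyond two groups, the axioms concern a leximin refinement, while the rate concerns only the worst-off group. We show that no choice of bargaining rule closes this gap.

Take any rule that is Pareto optimal, symmetric and individually monotone in Imai's sense, and ask a learner to give every group its prescribed share. In a fixed five-label classification model, the minimax shortfall is at least of order $n^{-1/4}$ with three groups, and leximin attains this order. With four or more groups, the minimax shortfall is bounded away from zero. The proof also shows that no such rule is continuous for three or more players.

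## 1 Introduction

When several groups share a predictor, a bargaining rule specifies how much each should gain over a baseline. The rule is applied to population risks, but the predictor is chosen from data. Can a learner deliver what the rule promises?

Han et al. (2026) measure a group's gain by its *relative improvement*, the fraction of its attainable risk reduction that it receives. They learn the maximin value at rate $n^{-1/2}$ (their Theorem 5.4). For $m>2$ groups they obtain efficiency and monotonicity from the leximin refinement (their Proposition 4.4), for which they give no convergence result. Lexicographic optima are known to be unstable, so one might look for a more stable rule with the same axioms.

The following example shows why this fails. Each row lists the relative improvements of one predictor, mixtures are allowed, and $\varepsilon>0$ is small.

| Predictor | Group 1 | Group 2 | Group 3 | Group 4 |
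|---|---|---|---|---|
| 1 | 1 | 0 | 1 | 1 |
| 2 | 0 | 1 | 1 | 1 |
| 3 | 0.92 | 0.92 | 0.99 | 1 |
| 4 | $0.92-\varepsilon$ | $0.92-\varepsilon$ | 1 | 0.99 |

An even mixture of predictors 3 and 4 is efficient and insensitive to $\varepsilon$. Yet we prove that every efficient, symmetric, scale invariant and individually monotone rule selects predictor 3 alone. If the penalty $\varepsilon$ moves to predictor 3, every such rule selects predictor 4. A sample of given size cannot distinguish the two cases once $\varepsilon$ is small enough.

We make three contributions.

1. **Rigidity.** These four axioms determine the solution on a family of three-group problems, although they do not determine the rule (Theorem 3.2).
2. **An impossibility theorem.** For $m\ge3$, efficiency, symmetry and individual monotonicity are incompatible with continuity (Theorem 3.3).
3. **Optimal rates over all rules.** In a fixed five-label model, the best minimax shortfall compatible with the four axioms has order $n^{-1/2}$ for $m=2$, order $n^{-1/4}$ for $m=3$, and order $1$ for $m\ge4$ (Corollary 5.2).

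## 2 Problem Formulation

We observe $n$ independent samples from each of $P_1,\dots,P_m$. The class $\mathcal F=\{f_\theta:\theta\in\Theta\}$ contains a baseline $f_0$. The set $\Theta$ is compact and convex, and the loss is convex and continuous in $\theta$ with an integrable envelope. Writing $R_g$ for the risk of group $g$, define

$$A_g(f)=R_g(f_0)-R_g(f),\qquad A_g^*=\max_{f\in\mathcal F}A_g(f),\qquad \rho_g(f)=A_g(f)/A_g^*.$$

A *problem* is a compact convex set $S\subset\mathbb R^m_+$ that contains a strictly positive point and is comprehensive: $0\le y\le x\in S$ implies $y\in S$. A *rule* $F$ selects a point $F(S)\in S$ in every problem. We assume that some predictor strictly improves every group, so that

$$S_P=\{x\in\mathbb R^m_+:x\le A(f)\text{ for some }f\in\mathcal F\}$$

is a problem. The *shortfall* of a predictor is

$$\mathrm{sh}_P(f)=\max_g\big(F_g(S_P)/A_g^*-\rho_g(f)\big)_+ .$$

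Giving a group more than its share is not penalized.

**Five-Label Classification.** There are no covariates, and $Y\in\{0,\dots,4\}$. Let $\Theta=\{\theta\in\mathbb R_+^4:\sum_j\theta_j\le1\}$. The predictor $f_\theta$ outputs label $j\ge1$ with probability $\theta_j$ and label $0$ otherwise. The loss is its error probability, and the baseline is $\theta=0$.

Distributions are indexed by matrices $Q\in[0,1]^{m\times4}$ in which every row has maximum $1$. With $Q_{g0}=0$, set

$$P_g(Y=y)=\frac15+\frac18\Big(Q_{gy}-\frac15\sum_{j=1}^4Q_{gj}\Big).$$

Then $A_g^*=1/8$ and $\rho(f_\theta)=Q\theta$. The minimax shortfall is

$$\mathcal M_n(F)=\inf_{\hat f}\ \sup_Q\ \mathbb E_Q\,\mathrm{sh}_Q(\hat f).$$

The class contains every randomized classifier, so no learner is excluded.

### 2.1 Related Work

**Monotonicity in Bargaining.** Roth (1979) showed that the axioms of Kalai and Smorodinsky (1975) conflict with Pareto optimality for three players. García-Segarra and Ginés-Vilar (2015) removed symmetry from his result. Their monotonicity axiom requires that nobody lose from an expansion that preserves the ideal point. Imai (1983) avoided the conflict with a weaker axiom, which we use. His leximin rule is known to be discontinuous (see Thomson, 1994). We know of no earlier result showing that his monotonicity axiom, with efficiency and symmetry alone, forces discontinuity.

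**Lexicographic Fairness.** Diana et al. (2021), Henzinger et al. (2022) and Abernethy et al. (2024) show that small perturbations can move lexicographic optima a long way. Our final two-point arguments use near-ties in the same spirit. Those works study one criterion, whereas our lower bounds hold for every rule satisfying the axioms.

## 3 Bargaining Problem Perspective

Let $S_{-g}$ be the projection of $S$ that deletes coordinate $g$. We call it a *face*. The axioms are as follows.

1. **Pareto Optimality (PO).** If $x\in S$ and $x\ge F(S)$, then $x=F(S)$.
2. **Symmetry (SYM).** $F$ commutes with permutations of the groups.
3. **Scale Invariance (SI).** $F$ commutes with positive rescalings of the coordinates.
4. **Individual Monotonicity (IM′).** If $S\subseteq T$ and $S_{-g}=T_{-g}$, then $F_g(S)\le F_g(T)$.

The ideal point has coordinates $a_g(S)=\max_{x\in S}x_g$. Dividing by them gives the *normalized* problem $\bar S$. The leximin rule lexicographically maximizes the increasingly sorted coordinates over $\bar S$.

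Imai (1983) proved that leximin satisfies these four axioms, and is the only such rule that also satisfies an independence axiom. These are the five axioms in Proposition 4.4 of Han et al. Without independence there is room for other rules.

**Proposition 3.1 (Other rules exist).** *For every $m\ge3$, some rule other than leximin satisfies (PO), (SYM), (SI) and (IM′).*

All such rules nevertheless agree on certain problems. Write $\langle x^1,\dots,x^k\rangle$ for the convex comprehensive hull in $\mathbb R^m_+$, and let $e_g$ denote a unit vector. For $b\in[0,1]^3$, put

$$o=(0,1,1),\qquad V(b)=\langle e_1,o,b\rangle .$$

**Theorem 3.2 (Rigidity).** *Let $m=3$, and let $F$ satisfy (PO), (SYM), (SI) and (IM′). If $0.9<\kappa<1$ and $0<1-w\le(1-\kappa)/8$, then*

$$F\big(V(\kappa,\kappa,w)\big)=(\kappa,\kappa,w).$$

This problem has no symmetry, and the whole segment from $o$ to $(\kappa,\kappa,w)$ is efficient. The difficulty is to stop the rule from moving toward $o$ at the expense of group 1. We start from a guarantee for group 1 in a problem where groups 1 and 2 hardly conflict. We then carry it through a sequence of problems in which the gap between these groups shrinks geometrically. Each step loses only the square of the current gap.

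**Theorem 3.3 (No continuous rule).** *For $m\ge3$, no rule satisfying (PO), (SYM) and (IM′) is continuous in the Hausdorff metric.*

## 4 Limits of Finite-Sample Guarantees

Discontinuity alone does not prevent learning, because a learner may give a group more than its share. Indeed, three-group leximin is learnable (Section 5). With four groups, nearby problems prescribe shares that cannot be delivered together.

**Theorem 4.1 (Lower bounds for every rule).** *Let $F$ satisfy (PO), (SYM) and (IM′). In the five-label model, there is $c_F>0$ such that for all $n\ge1$,*

$$\mathcal M_n(F)\ \ge\ \begin{cases}c_F\,n^{-1/2},&m=2,\\ c_F\,n^{-1/4},&m=3,\\ c_F,&m\ge4.\end{cases}$$

*If $F$ also satisfies (SI), one may take $c_F=1/4$, $1/40$ and $1/204$, respectively.*

The obstruction also occurs under squared loss.

**Proposition 4.2 (Least squares).** *Let $m=4$. Consider squared loss, $f_\theta(x)=\theta^\top x$ with $\theta$ in the simplex $\Theta$ above, baseline $0$, and $(X,Y)\in[0,1]^4\times[0,1]$. There is an absolute $c>0$ with the following property. For every rule satisfying all four axioms, every $n$ and every learner with values in $\mathcal F$, some distribution has expected shortfall at least $c$.*

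## 5 Empirical Estimator

Define $\hat A$ and $\hat S$ from the empirical risks. If $\hat S$ has no strictly positive point, return $f_0$. Otherwise choose a point $y$ in the normalization of $\hat S$, and return a predictor with $\hat A_g(\hat f)\ge a_g(\hat S)y_g$ for all $g$. Put

$$\Delta=\min_g a_g(S_P),\qquad r=\max_g\sup_{f\in\mathcal F}|\hat R_g(f)-R_g(f)|,\qquad \delta=4mr/\Delta .$$

Here $a_g(S_P)$ is the best gain among predictors that harm nobody, as in Imai's framework. It can be smaller than the normalizer $A_g^*$ of Han et al. The two agree in all our lower-bound examples.

The *ray rule* selects $\lambda(S)a(S)$, where $\lambda(S)=\max_{x\in\bar S}\min_gx_g$. The Nash (1950) rule maximizes $\prod_gx_g$.

**Theorem 5.1 (Upper bounds).** *In the setting of Section 2, the following hold whenever $\delta\le1/2$.*

1. *If $y$ maximizes $\min_gy_g$, the shortfall for the ray rule is at most $2\delta$.*
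2. *If $m=3$, $0<\tau\le1$ and $y$ maximizes $(1-\tau)\min_gy_g+\tau\max_gy_g$, the shortfall for leximin is at most $2\tau+5\delta/\tau$.*
3. *If $y$ maximizes $\prod_gy_g$, the shortfall for the Nash rule is at most $2\sqrt{m\delta}+\delta$.*

Part 1 is the analogue of Theorem 5.4 of Han et al., and part 3 is a standard stability estimate. The objective in part 2 resembles the augmented Tchebycheff scalarization of Steuer and Choo (1983).

**Corollary 5.2 (Optimal rates).** *In the five-label model, the infimum of $\mathcal M_n(F)$ over rules satisfying (PO), (SYM), (SI) and (IM′) has the order shown in the first row below. The other rows give upper bounds for each fixed $m$.*

| Rule | $m=2$ | $m=3$ | $m\ge4$ |
|---|---|---|---|
| Best rule with all four axioms | $\asymp n^{-1/2}$ | $\asymp n^{-1/4}$ | $\asymp1$ |
| Ray rule, which gives up (PO) for $m\ge3$ | $O(n^{-1/2})$ | $O(n^{-1/2})$ | $O(n^{-1/2})$ |
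| Nash rule, which gives up (IM′) | $O(n^{-1/4})$ | $O(n^{-1/4})$ | $O(n^{-1/4})$ |

## 6 Discussion

The $n^{-1/2}$ guarantee for maximin relative improvement extends to every group's share under an efficient, symmetric, individually monotone rule only when $m=2$. From four groups on, a symmetric rule must give up exact efficiency or exact monotonicity to have any uniform guarantee. Giving up either one suffices.

Our hard instances depend on $n$. The results therefore do not exclude pointwise consistency, or uniform rates under stronger assumptions such as uniformly strongly convex risks. The constants have not been optimized. We do not know whether symmetry can be removed from Theorems 3.3 and 4.1.

## Appendix A. Definitions and Reductions

**Faces.** By comprehensiveness, $S_{-g}$ is also the section of $S$ at $x_g=0$. Hence $(S\cap T)_{-g}=S_{-g}\cap T_{-g}$.

**Reduction to three groups.** For $m>3$, (PO) gives every extra group payoff $1$ in $S\times[0,1]^{m-3}$. The first three coordinates of the solution define a three-group rule. It inherits each of our axioms, and continuity, whenever $F$ has them.

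**The payoff of group 1.** For a three-group rule, put $H(b)=F_1(V(b))$. Every problem in $[0,1]^3$ containing $o$ has first face $[0,1]^2$. Thus (IM′) gives

$$F_1(T)\ge H(b)\quad\text{whenever } e_1,o,b\in T\subseteq[0,1]^3. \tag{1}$$

In particular, $H(b)\ge H(b')$ whenever $b'\in V(b)$.

**Star problems.** Let $\phi,\psi:[0,1]\to[0,1]$ be continuous, concave and nonincreasing, with $\phi(0)=\psi(0)=1$. Define

$$S(\phi,\psi)=\{x\in[0,1]^3:x_2\le\phi(x_1),\ x_3\le\psi(x_1)\}.$$

By (PO), its solution has the form $(t,\phi(t),\psi(t))$. If $0<b_1<1$ and $b_2,b_3\ge1-b_1$, then $V(b)$ is a star problem whose curve $(t,\phi(t),\psi(t))$ is the broken line through $o,b,e_1$.

## Appendix B. Proof of Theoretical Results

### B.1 Bargaining Problem Perspective

**Proof of Proposition 3.1.** Put $\vartheta=1/(m-1)$. Call $S$ *high* if $\lambda(S)\ge\vartheta$ and *low* otherwise. On high problems use leximin. On low problems let $\omega_g=1+\mathrm{vol}(\bar S_{-g})\in[1,2]$, and select the first feasible point of the curve

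$$x_g(\tau)=\vartheta\,a_g(S)\,e^{-\tau\omega_g},\qquad \tau\ge0.$$

Since $a(S)/m\in S$, this occurs at a time $0<\tau\le\log\frac m{m-1}<\frac12$. The rule satisfies (SYM) and (SI) by construction.

In a low problem the normalized selected point $\bar x$ is weakly Pareto optimal. It therefore maximizes $p\cdot x$ on $\bar S$ for some probability vector $p$. Then $\max_gp_g\le p\cdot\bar x<\vartheta$, so every $p_g$ is positive. This proves (PO).

For (IM′), let $S\subseteq T$ and $S_{-1}=T_{-1}$. The ideal points agree except that $a_1(T)=e^da_1(S)$ for some $d\ge0$. There are four cases.

- If both problems are high, Imai's theorem applies.
- If only $T$ is high, then $F_1(T)\ge\vartheta a_1(T)>F_1(S)$.
- If only $S$ is high, then $F_j(T)<F_j(S)$ for all $j\ne1$, so (PO) gives $F_1(T)>F_1(S)$.
- If both are low, then $\omega_1$ is unchanged. For $j\ne1$ we have $\mathrm{vol}(\bar T_{-j})\ge e^{-d}\mathrm{vol}(\bar S_{-j})$, so $\omega_j(T)\ge\omega_j(S)-d$. Let $\tau$ be the selected time for $S$, and put $\tau'=\tau+d/\omega_1$. Then $\tau'\omega_j(T)\ge\tau\omega_j(S)-\tau d+d/2\ge\tau\omega_j(S)$. At time $\tau'$, the curve for $T$ thus lies below $F(S)$ and has the same first coordinate. Hence $F_1(T)\ge F_1(S)$.

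Finally, take $\langle e_1,\dots,e_m,(s,\dots,s,0)\rangle$ with $s$ slightly above $\vartheta$. This problem is low and has $\omega_m>\omega_1$, so our rule gives unequal shares. Leximin gives equal shares, because the argument for (PO) also applies to $\lambda(S)\mathbf 1$. ∎

From here through Proposition B.6, $F$ is a three-group rule satisfying (PO), (SYM) and (IM′). Lemma B.2 uses the symmetrization idea of Kalai and Smorodinsky (1975) and Roth (1979). The intersection argument in Lemma B.3 is familiar from monotone path solutions (Thomson and Myerson, 1980). The new step is Lemma B.4.

**Lemma B.1 (Localization).** *Suppose $F_1(S(\phi,\psi))\ge t$, where $0<t<1$ and $\phi(t),\psi(t)<1$. Then $H(t,\phi(t),\psi(t))\ge t$.*

*Proof.* Write $V(t,\phi(t),\psi(t))=S(\tilde\phi,\tilde\psi)$. By concavity, $\tilde\phi\le\phi$ and $\tilde\psi\le\psi$, with equality at $t$. Both new functions are strictly decreasing on $[0,t]$. Replacing $\phi$ by $\tilde\phi$ preserves the second face, so

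$$F_2(S(\tilde\phi,\psi))\le F_2(S(\phi,\psi))\le\phi(t)=\tilde\phi(t).$$

Hence $F_1(S(\tilde\phi,\psi))\ge t$. Now replace $\psi$ by $\tilde\psi$ and argue in the same way with group 3. ∎

**Lemma B.2 (Symmetric face).** *Suppose $C_{-3}$ is symmetric and its largest diagonal point is $(\kappa,\kappa)$. If $(\kappa,\kappa,w)\in C$, then $F_3(C)\ge w$.*

*Proof.* Let $U$ be the intersection of $C$ with its image under exchanging groups 1 and 2. By (SYM), $F(U)=(t,t,h)$ with $t\le\kappa$. Since $(\kappa,\kappa,w)\in U$, (PO) gives $h\ge w$. As $U_{-3}=C_{-3}$, (IM′) gives the claim. ∎

**Lemma B.3 (Comparability).** *Let $B,C\subseteq[0,1]^3$ contain $o$ and have the same three faces. If $F_1(B)>F_1(C)$, then $F(B)\ge F(C)$.*

*Proof.* Put $x=F(B)$ and $y=F(C)$, and let $\wedge$ denote the coordinatewise minimum. By (IM′), $F(B\cap C)\le x\wedge y$. Since $x\wedge y\in B\cap C$, (PO) shows that $x\wedge y$ is Pareto optimal there.

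Suppose $x_j<y_j$ for some $j\in\{2,3\}$. For small $\tau>0$, the point $x'=(1-\tau)x+\tau o\in B$ still has $x_1'>y_1$. Its other coordinates have not decreased, and $x'_j>x_j$. Then $x'\wedge y\in B\cap C$ dominates $x\wedge y$, a contradiction. ∎

**Lemma B.4 (Contraction).** *Let $\frac12\le t\le u<v\le1$ and $0<\beta\le1$. Put $\kappa=(u+v)/2$ and $D=\kappa-t$. Suppose*

$$0<\beta'<\beta(1-D/t),\qquad \beta'\le(1-\kappa)/\kappa .$$

*If $H(u,v,1-\beta u)\ge t$, then $H(\kappa,\kappa,1-\beta'\kappa)\ge t-D^2$.*

*Proof.* Write $b=(u,v,1-\beta u)$ and $c=(\kappa,\kappa,1-\beta'\kappa)$, and put

$$s=\frac{v-u}2\le D,\qquad \alpha=\frac{1-v}u\in[0,1],\qquad \alpha'=\frac{1-\kappa}\kappa\in(0,1).$$

Since $\beta'\kappa<\beta(t^2-D^2)/t\le\beta u$, we have $c_3\ge b_3$. Consider

$$B=\langle e_1,o,b,(v,u,0),(\kappa,0,c_3)\rangle,\qquad C=\langle e_1,o,c,(u,v,0),(v,u,0)\rangle .$$

These problems have the same first, second and third faces, namely

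$$[0,1]^2,\qquad \langle(1,0),(0,1),(\kappa,c_3)\rangle,\qquad \langle(1,0),(0,1),(u,v),(v,u)\rangle .$$

The second is also the second face of $V(c)\subseteq C$.

Let $z=F(V(c))$, and suppose for a contradiction that $z_1<t-D^2$. Then $z_2=1-\alpha'z_1\ge\kappa$. By (1), (IM′) and Lemma B.2, respectively,

$$F_1(B)\ge t,\qquad F_2(C)\ge z_2,\qquad F_3(C)\ge c_3 .$$

Put $\xi=(t,z_2,c_3)$. If $F_1(B)\le F_1(C)$, then $\xi\le F(C)$. Otherwise Lemma B.3 gives $\xi\le F(B)$. So $\xi\in B\cup C$. We exclude each possibility with a nonincreasing affine function that is nonnegative on the generators and negative at $\xi$.

*The point $\xi$ is not in $B$.* Let

$$\Lambda(x)=(1-x_3-\beta x_1)+(\beta-\beta')(1-x_2-\alpha x_1).$$

This vanishes at $o$ and $b$. Both summands are nonnegative at $e_1$, and also at $(v,u,0)$, where $1-u-\alpha v=2s(1-\alpha)$. At $(\kappa,0,c_3)$ the value is

$$(\beta-\beta')(1-\kappa-\alpha\kappa)=(\beta-\beta')s(1-\alpha)\ge0.$$

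On the other hand, $1-z_2-\alpha t\le1-\kappa-\alpha t=s(1-\alpha)+\alpha D\le D$. Therefore

$$\Lambda(\xi)\le\beta'\kappa-\beta t+(\beta-\beta')D=\beta't-\beta(t-D)<0 .$$

*The point $\xi$ is not in $C$.* Let

$$\Lambda'(x)=(1-x_2-\alpha'x_1)+s(1-x_3-\beta'x_1).$$

This vanishes at $o$ and $c$. Both summands are nonnegative at $e_1$, and also at $(v,u,0)$, where the first equals $s(1-\alpha')$. At $(u,v,0)$ the value is $s(\alpha'-\beta'u)\ge0$. But

$$\Lambda'(\xi)=\alpha'(z_1-t)+s\beta'D<-\alpha'D^2+\alpha'D^2=0 . \qquad ∎$$

The iteration starts from the condition

$$H(u,1,1-\beta u)\ge\frac u{1+\beta u}\qquad\text{for all }u,\beta\in(0,1). \tag{E}$$

Let $Z_{\varepsilon,\beta}=\langle o,(1,1-\varepsilon,1-\beta)\rangle$. This is the star problem with $\phi(t)=1-\varepsilon t$ and $\psi(t)=1-\beta t$.

**Lemma B.5 (Starting point).** *(SI) implies (E). If (E) fails, there are $\beta\in(0,1)$ and $\sigma>0$ such that*

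$$\beta F_1(Z_{0,\beta})+F_3(Z_{\varepsilon,\beta})\ge1+\sigma\qquad\text{for all }\varepsilon\in(0,1). \tag{2}$$

*Proof.* Intersect $Z_{0,\beta}$ with its image under exchanging groups 1 and 3. By (SYM) and (PO), group 1 receives $1/(1+\beta)$ in the intersection. The intersection contains $o$, so (IM′) gives $F_1(Z_{0,\beta})\ge1/(1+\beta)$ for every $\beta\in(0,1)$.

Put $b=(u,1,1-\beta u)$ and $t=u/(1+\beta u)$. Multiplying the first coordinate of $Z_{0,\beta u}$ by $u$ gives $\langle o,b\rangle\subseteq V(b)$. Thus (SI) and (IM′) imply $H(b)\ge t$.

Suppose instead that $H(b)<t$. The point $(t,1-\varepsilon t,1-\beta t)$ lies in $V(b)$, so (1) and Lemma B.1 give $F_1(Z_{\varepsilon,\beta})<t$. Hence $F_3(Z_{\varepsilon,\beta})>1-\beta t$. This proves (2) with $\sigma=\beta\big(\frac1{1+\beta}-t\big)>0$. ∎

**Proposition B.6.** *Under (E), the conclusion of Theorem 3.2 holds.*

*Proof.* Fix $t_*\in[0.9,\kappa)$ and put $\eta=1-t_*\le0.1$. For $k\ge0$ define

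$$D_k=(2/3)^{k+1}\eta,\qquad t_k=t_*+\tfrac95D_k^2,\qquad \kappa_k=t_k+D_k,$$

$$\beta_0=\eta/4,\qquad \beta_{k+1}=(1-2D_k)\beta_k .$$

Then $t_{k+1}=t_k-D_k^2$ and $\sum_kD_k=2\eta$. Consequently,

$$0.15\,\eta\le(1-4\eta)\beta_0\le\beta_{k+1}\le\eta/4\le\eta\big(\tfrac13-\tfrac45\eta\big)=1-\kappa_0\le1-\kappa_k .$$

Also $\beta_{k+1}<\beta_k(1-D_k/t_k)$. So the conditions on $\beta'$ in Lemma B.4 hold for $(t,\kappa,\beta,\beta')=(t_k,\kappa_k,\beta_k,\beta_{k+1})$. We prove by induction that

$$H(c^k)\ge t_{k+1},\qquad\text{where } c^k=(\kappa_k,\kappa_k,1-\beta_{k+1}\kappa_k). \tag{3}$$

For $k=0$, take $u=2\kappa_0-1<1$ and $v=1$. Then $u-t_0=t_0+2D_0-1\ge\eta/3>\beta_0$. By (E), $H(u,1,1-\beta_0u)\ge u-\beta_0\ge t_0$, and Lemma B.4 gives (3).

Assume (3) for $k$. Lemma B.1 gives $H(\tilde b)\ge t_{k+1}$ at the point

$$\tilde b=\Big(t_{k+1},\ t_{k+1}+\frac{D_k+D_k^2}{\kappa_k},\ 1-\beta_{k+1}t_{k+1}\Big)$$

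of the segment $[o,c^k]$. Since $D_k\le1/15$ and $\kappa_k\ge0.9$, the fraction is at most $\frac43D_k=2D_{k+1}$. Moreover,

$$t_{k+1}+2D_{k+1}\le t_1+2D_1=1-\tfrac19\eta+\tfrac{16}{45}\eta^2<1 .$$

By (1), we may raise the second coordinate of $\tilde b$ to $v=t_{k+1}+2D_{k+1}$. Lemma B.4 with $u=t=t_{k+1}$ then gives (3) for $k+1$.

Now apply Lemma B.1 to $V(c^k)$ at $t_*$. This gives $H(b^k)\ge t_*$ for

$$b^k=\Big(t_*,\ 1-\frac{1-\kappa_k}{\kappa_k}\,t_*,\ 1-\beta_{k+1}t_*\Big).$$

The second coordinate tends to $t_*<\kappa$. The third is at most $1-0.135\,\eta<w$, because $\eta>1-\kappa\ge8(1-w)$. Thus $b^k\le(\kappa,\kappa,w)$ for large $k$, and (1) gives $H(\kappa,\kappa,w)\ge t_*$.

Letting $t_*\uparrow\kappa$ shows that group 1 receives at least $\kappa$ in $V(\kappa,\kappa,w)$. By Lemma B.2, group 3 receives at least $w$. The only point of the broken line with both properties is $(\kappa,\kappa,w)$. ∎

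**Proof of Theorem 3.2.** Combine Lemma B.5 and Proposition B.6. ∎

We record a consequence for $m\ge3$. Suppose the induced three-group rule satisfies (E), and let $T\subseteq[0,1]^m$ contain

$$(1,0,1,\dots,1),\qquad (0,1,1,\dots,1),\qquad (0.92,0.92,0.99,1,\dots,1).$$

Then $T$ contains $V(0.92,0.92,0.99)\times[0,1]^{m-3}$ and has the same first face. The same holds with groups 1 and 2 exchanged. By (IM′) and (SYM),

$$F_1(T)\ge0.92,\qquad F_2(T)\ge0.92 . \tag{4}$$

**Proof of Theorem 3.3.** It suffices to take $m=3$. Suppose first that (E) fails. Since $\beta x_1+x_3\le1$ on $Z_{0,\beta}$, (2) gives $F_3(Z_{\varepsilon,\beta})\ge F_3(Z_{0,\beta})+\sigma$ for all $\varepsilon\in(0,1)$. So $F$ is discontinuous.

If (E) holds, consider

$$T_\varepsilon=\langle(1,0,1),\ o,\ (0.92,0.92,0.99),\ (0.92-\varepsilon,0.92-\varepsilon,1)\rangle .$$

By (4), the solution maximizes $x_1+x_2$. By (PO), it equals $(0.92,0.92,0.99)$ for small $\varepsilon>0$ and $(0.92,0.92,1)$ for $\varepsilon=0$. ∎

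### B.2 Limits of Finite-Sample Guarantees

We use Le Cam's two-point method (see Tsybakov, 2009).

**Lemma B.7.** *If $\mathrm{sh}_Q(f)+\mathrm{sh}_{Q'}(f)\ge\Sigma\ge0$ for all $f\in\mathcal F$, then*

$$\mathcal M_n(F)\ge\frac\Sigma2\Big(1-\frac{\sqrt n}3\,\|Q-Q'\|_{\mathrm F}\Big).$$

*Proof.* Integrate the hypothesis against the minimum of the two sample laws. The two expected shortfalls then sum to at least $\Sigma(1-\mathrm{TV})$. Every label has probability at least $1/10$, and centering a vector does not increase its norm. Hence

$$\mathrm{KL}(P_g,P'_g)\le\chi^2(P_g,P_g')\le\tfrac{10}{64}\|Q_g-Q_g'\|^2 .$$

Pinsker's inequality gives $\mathrm{TV}\le\sqrt{5n/64}\,\|Q-Q'\|_{\mathrm F}$, which suffices. ∎

**Proof of Theorem 4.1.** Replace $F$ by $S\mapsto8F(S/8)$, which satisfies the same axioms. The prescribed relative improvements are then $F(T_Q)$, where $T_Q$ is the convex comprehensive hull of the columns of $Q$. We abbreviate the two shortfalls of $f_\theta$ by $\mathrm{sh}$ and $\mathrm{sh}'$.

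*Two groups.* Let the first rows of $Q$ and $Q'$ be $(1,1-\varepsilon,0,0)$ and $(1-\varepsilon,1,0,0)$, and let the second rows consist of ones. Both solutions are $(1,1)$, so $\mathrm{sh}+\mathrm{sh}'\ge\varepsilon$. Taking $\varepsilon=n^{-1/2}$ in Lemma B.7 gives $\mathcal M_n(F)\ge n^{-1/2}/4$.

*At least three groups, when (E) fails.* Take $\beta,\sigma$ from (2). Let $Q'$ have columns $o$ and $(1,1-\varepsilon,1-\beta)$, each twice, padded with ones for any extra groups. Let $Q$ be the same matrix with $\varepsilon=0$.

Rows 1 and 3 agree in the two matrices, and every predictor has $\beta\rho_1+\rho_3\le1$. So (2) gives $\beta\,\mathrm{sh}+\mathrm{sh}'\ge\sigma$. Letting $\varepsilon\to0$ yields $\mathcal M_n(F)\ge\sigma/2$ for every $n$.

From now on assume (E), which is automatic under (SI).

*Three groups.* Put

$$\gamma=n^{-1/4}/100,\quad \kappa=1-8\gamma,\quad w=1-\gamma,\quad \nu=10\gamma,\quad \varepsilon=80\gamma^2 .$$

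Use the columns

$$Q:\ e_1,\ o,\ (\kappa,\kappa,w),\ (\kappa-\varepsilon,w,\kappa);\qquad Q':\ e_1,\ o,\ (\kappa-\varepsilon,\kappa,w),\ (\kappa,w,\kappa).$$

The problem $T_Q$ contains $V(\kappa,\kappa,w)$ and has the same first and second faces. By Proposition B.6 and (IM′), groups 1 and 2 each receive at least $\kappa$.

Among the columns of $Q$, the third uniquely maximizes $x_1+\nu x_2$. Indeed, $\kappa(1+\nu)=1+2\gamma-80\gamma^2>1$ and $\varepsilon>\nu(w-\kappa)=70\gamma^2$. Hence (PO) gives $F(T_Q)=(\kappa,\kappa,w)$, and (SYM) gives $F(T_{Q'})=(\kappa,w,\kappa)$.

Let $x=Q\theta$. Rows 2 and 3 agree in the two matrices, so

$$\mathrm{sh}\ge\kappa-x_1,\qquad \mathrm{sh}'\ge w-x_2,\qquad \mathrm{sh}\ge w-x_3 .$$

Since $\nu\kappa+\kappa+w\ge2$, the inequality $\nu x_1+x_2+x_3\le\nu\kappa+\kappa+w$ holds for every column of $Q$, and hence for $x$. It follows that

$$(1+\nu)\,\mathrm{sh}+\mathrm{sh}'\ge w-\kappa=7\gamma .$$

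Lemma B.7 with $\Sigma=6\gamma$ and $\|Q-Q'\|_{\mathrm F}=\sqrt2\,\varepsilon$ gives $\mathcal M_n(F)\ge n^{-1/4}/40$.

*Four or more groups.* Let the columns of $Q$ be the four predictors in the introduction, padded with ones. Obtain $Q'$ by moving the penalty $\varepsilon$ from the fourth column to the third. By (4), (PO) and (SYM),

$$F(T_Q)=(0.92,0.92,0.99,1,\dots,1),\qquad F(T_{Q'})=(0.92,0.92,1,0.99,1,\dots,1).$$

Groups 4 and 3 give $\mathrm{sh}\ge\theta_4/100$ and $\mathrm{sh}'\ge\theta_3/100$. Averaging over groups 1 and 2 shows that both shortfalls are at least $0.42(1-\theta_3-\theta_4)$. Therefore

$$1\le\Big(100+\frac1{0.84}\Big)(\mathrm{sh}+\mathrm{sh}')\le102\,(\mathrm{sh}+\mathrm{sh}').$$

Letting $\varepsilon\to0$ in Lemma B.7 gives $\mathcal M_n(F)\ge1/204$. ∎

**Proof of Proposition 4.2.** Put $k=1-\sqrt{0.08}>1/2$, and let $W$ have columns

$$(1,0,1,1),\quad(0,1,1,1),\quad(k,k,0.9,1),\quad(k,k,1,0.9).$$

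Group $g$ observes $(X,Y)=(W_g,1)$, where $W_g$ is row $g$, with one exception. With probability $\varepsilon\in(0,1/3]$, groups 1 and 2 instead observe $(e_4,0)$ under $P$ and $(e_3,0)$ under $P'$.

Write $q_g(\theta)=1-(1-W_g\theta)^2$. Under $P$ we have $\rho_g=q_g-\frac\varepsilon{1-\varepsilon}\theta_4^2$ for $g\le2$, and $\rho_g=q_g$ otherwise. These values lie in $[0,1]$. The parameters $e_1,e_2,e_3$ give the three points required for (4).

By (SI) and (4), the solution has $\rho_1,\rho_2\ge0.92$. This requires $W_1\theta,W_2\theta\ge k$, which forces $\theta_3+\theta_4=1$. The penalty then forces $\theta_4=0$. So the solution is attained at $e_3$ under $P$, and by symmetry at $e_4$ under $P'$.

The sum of the two shortfalls is thus at least

$$\max\{0.92-q_1,\ 0.92-q_2,\ 1-q_3,\ 1-q_4\}.$$

This function is continuous, strictly positive on the compact set $\Theta$, and independent of $\varepsilon$ and $F$. The sample laws have total variation at most $2n\varepsilon$. Take $\varepsilon=1/(4n)$ and argue as in Lemma B.7. ∎

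### B.3 Empirical Estimator

**Proof of Theorem 5.1.** Put $\varepsilon=\delta/2$, so that $|\hat A_g-A_g|\le2r=\varepsilon\Delta/m$. Since $a(S_P)/m\in S_P$, some parameter $\bar\theta$ has all gains at least $\Delta/m$. Given $\theta$, let $\theta'=(1-\varepsilon)\theta+\varepsilon\bar\theta$. Concavity of $A$ gives

$$\hat A(f_{\theta'})\ge(1-\varepsilon)A(f_\theta),\qquad A(f_{\theta'})\ge(1-\varepsilon)\hat A(f_\theta).$$

Thus each of $S_P$ and $\hat S$ contains $1-\varepsilon$ times the other. Their normalizations $S$ and $T$ consequently satisfy

$$(1-\delta)S\subseteq T,\qquad (1-\delta)T\subseteq S .$$

Also $A_g(\hat f)\ge a_g(S_P)(y_g-\delta)$ and $a_g(S_P)\le A_g^*$. All three rules satisfy (SI). Hence a bound $y\ge F(S)-\zeta\mathbf 1$ with $\zeta\ge0$ implies a shortfall of at most $\zeta+\delta$.

Write $\lambda=\lambda(S)$ and $\hat\lambda=\lambda(T)$, and note that $|\lambda-\hat\lambda|\le\delta$.

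*Part 1.* Here $y\ge\hat\lambda\mathbf 1$, so we may take $\zeta=\delta$.

*Part 2.* The leximin point of $S$ has the form $L=\lambda\mathbf 1+he_j$ with $h\ge0$. Indeed, if two coordinates exceeded $\lambda$, mixing with the third unit vector would raise the minimum.

Write $\mu=\min_gy_g$ and $y_i=\max_gy_g=\mu+k$. Comparing the objective at $y$ with its values at $\hat\lambda\mathbf 1$ and $(1-\delta)L$ gives

$$\mu+\tau k\ge\hat\lambda,\qquad \mu+\tau k\ge\lambda+\tau h-\delta .$$

As $\mu\le\hat\lambda\le\lambda+\delta$, we obtain $\mu\ge\lambda-\delta-\tau$ and $k\ge h-2\delta/\tau$. If $i=j$ or $k=0$, then $y_j=\mu+k$, and we may take $\zeta=\tau+3\delta/\tau$.

Otherwise choose, by separation, a probability vector $p$ with $p\cdot x\le\hat\lambda$ on $T$. Applying it to $y$, to $(1-\delta)L$ and to the third unit vector gives

$$p_i\le\tau,\qquad p_jh\le2\delta,\qquad 1-\hat\lambda\le p_i+p_j .$$

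So $h\le1-\lambda\le\tau+p_j+\delta$. Either $h\le\tau$ or $p_j\le2\delta/\tau$, and in both cases $h\le\tau+3\delta/\tau$. Since $y\ge\mu\mathbf 1$, we may take $\zeta=2\tau+4\delta/\tau$.

*Part 3.* Let $x$ be the Nash point of $S$. The first-order conditions show that $\sum_gy_g/x_g$ and $\sum_gx_g/y_g$ are both at most $m/(1-\delta)$. Adding them gives

$$\sum_g\frac{(x_g-y_g)^2}{x_gy_g}\le\frac{2m\delta}{1-\delta}\le4m\delta .$$

So we may take $\zeta=2\sqrt{m\delta}$. ∎

**Proof of Corollary 5.2.** In the five-label model, $\Delta=1/8$ and $r$ is the largest error of an empirical label frequency. Thus $\mathbb E\delta=O(n^{-1/2})$ uniformly in $Q$. The shortfall is always at most $1$, and hence at most $2\delta$ when $\delta>1/2$.

Take expectations in Theorem 5.1, with $\tau=n^{-1/4}$ in part 2. For $m=2$ the ray rule is the Kalai–Smorodinsky solution and satisfies all four axioms. The matching lower bounds are those of Theorem 4.1. ∎
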